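# The Optimal Regret–Violation Tradeoff for Expert Advice with Overlapping Finite-Horizon Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice under average-cost constraints on overlapping time windows. Even if all $N$ experts satisfy all constraints, a switch between two of them may violate the $s$ windows that straddle it. Existing guarantees charge every switch in full, which gives $O(sT\log N/R)$ violations at regret $R$ over $T$ steps. We improve this bound and determine the optimal tradeoff up to universal constants. In particular, regret $O(T^{(s+1)/(s+2)})$ suffices to violate no constraint with probability 0.99, without any safe action, and no smaller exponent permits a bounded expected number of violations. At the optimal regret $O(\sqrt{T\log N})$, we reduce the violation bound by a factor of order $\sqrt{\tau/\log\tau}$, where $\tau$ is the window length.

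## Introduction

Many systems must keep a cost, such as latency, below a budget on each of a sequence of time windows. Kveton *et al.* (2008) asked how to combine expert policies that respect such budgets. Their *lazy learner* runs exponential weights at rate $\eta$ and redraws its expert every $L$ steps. Their main result (Proposition 3 of their paper) bounds its regret by $\log N/\eta+\eta TL/2$ and its number of violated constraints by $(T/L)(\varepsilon+s)$. Here $\varepsilon$ bounds the violations of one expert per segment of $L$ steps, and $s$ is the number of windows that straddle a switch. The term $\varepsilon T/L$ is inherited from the experts. The term $sT/L$ is the price of learning.

This paper finds the optimal price. Our first contribution is a pair of learners that control *when* they switch. One waits for a moment at which a switch is unlikely to do harm, and the other gathers its switches into few windows. Our second contribution is a matching lower bound.

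For example, take half-overlapping windows ($s=1$), feasible experts, and the parameters $\eta=T^{-3/4}$ and $L=T^{1/2}$ of Kveton *et al.* At regret $O(T^{3/4})$, their bound allows $O(T^{1/2})$ violations, and the best low-switching forecasters allow $O(T^{1/4})$. Our learner violates nothing with probability $1-O(T^{-1/4})$.

We begin with the model and earlier work. We then analyze the two learners and extend them to imperfect experts. Finally, we prove the lower bound and discuss what remains open.

## Online constrained optimization

At time $t$, the learner sees the actions $\xi_1(t),\dots,\xi_N(t)$ recommended by $N\ge2$ experts and plays an action $\theta_t$. It then observes a reward function $r_t$ and a cost function $c_t$, both with values in $[0,1]$. Rewards, costs, and advice are arbitrary but fixed in advance. We write $r_t(n)$ and $c_t(n)$ for the reward and cost of expert $n$.

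Time is divided into *blocks* of $h$ steps. A *window* consists of $s+1$ consecutive blocks, where $s\ge1$, and has length $\tau=(s+1)h$. Thus $s$ windows straddle a block boundary, and $h=1$ gives sliding windows. The horizon $T$ is a known multiple of $\tau$. The window that ends at time $t$ carries the constraint

$$g_t(\boldsymbol\theta)=\frac1\tau\sum_{\ell=t-\tau+1}^{t}c_\ell(\theta_\ell)\le c_0, \tag{1}$$

where $c_0\in(0,1)$. We also consider *general constraints*, where $g_t$ is any function of the costs incurred in the window.

The *regret* is $\max_n\sum_t r_t(n)-\sum_t\mathrm E[r_t(\theta_t)]$, and $V$ is the number of violated constraints. An instance is *feasible* if every expert satisfies every constraint. Let $V^*(R)$ be the infimum of the worst-case $\mathrm E[V]$ on feasible instances, taken over learners whose regret is at most $R$ on all of them. Put

$$x=R/\sqrt{\tau T\log N}.$$

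Our main result (Theorem 1) is

$$V^*(R)\asymp s\min\left\{\frac T\tau,\ f(x)\sqrt{\frac{T\log N}{\tau}}\right\},\qquad
f(x)=\begin{cases}\sqrt{\log(e/x)}&x\le1,\\[2pt] x^{-1-2/s}&x\ge1.\end{cases} \tag{2}$$

The constants hidden by $\asymp$ depend on no parameter of the problem.

## Existing work

The best earlier bound for this problem that we know of follows from forecasters that switch rarely. Kalai and Vempala (2005) and Geulen, Vöcking, and Winkler (2010) obtain regret $R$ with $O(T\log N/R)$ expected switches. Altschuler and Talwar (2018) give high-probability versions and a lower bound of the same order for switching budgets. Blum and Shao (2020) run such forecasters on epochs to control a secondary loss, and pay a fixed amount per switch. In our setting, this approach gives $\mathrm E[V]=O(sT\log N/R)$, which corresponds to $f(x)=1/x$. Equation 2 improves on it by an unbounded factor on both sides of $x=1$.

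Mannor and Tsitsiklis (2006) showed that the best reward in hindsight is unattainable under a single terminal constraint. Much later work assumes a comparator that is feasible at every step. For instantaneous constraints, Sinha and Vaze (2025) obtain regret $O(\sqrt{T\log N}+T^\beta)$ and violation $\tilde O(T^{1-\beta}\log N)$. Abdullah *et al.* (2026) treat convex constraints with memory. These papers measure the magnitude of violations and require only the comparator to be feasible, so their results are not directly comparable with ours. Hosseini, Abbasi-Yadkori, and Vakili (2026) satisfy sliding-window constraints exactly, but their rewards are stochastic, their constraints are known, and feasible transitions are assumed to exist.

## Online learning with overlapping constraints

### Choosing when to switch

Suppose that the learner moves from one feasible expert to another. Let $D_i$ be the cumulative cost of the old expert minus that of the new one at block boundary $i$. Consider a switch at $i$ inside a window with boundaries $a<i<b$. On this window, the cost of the learner exceeds that of the new expert by $D_i-D_a$, and that of the old expert by $D_i-D_b$. A violation requires both differences to be positive.

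We therefore call $i$ a *peak* if $D_i>\max\{D_a,D_b\}$ for some $a<i<b$ with $b-a\le s+1$. Whether $i$ is a peak depends on the future. Nevertheless, a randomized stopping rule avoids peaks.

**Lemma 1.** *Fix a real sequence $(D_i)_{i\in\mathbb Z}$ and an integer $K\ge1$. For $i\ge0$, let $k_i$ be the largest $k\le\min\{s,i\}$ such that $D_i\le D_l$ for all $i-k\le l\le i$. Put $w_i=K^{k_i/s}$. Draw $U$ uniformly from $(0,K]$, and let $\hat\imath$ be the first $i$ with $w_0+\dots+w_i\ge U$. Then $\hat\imath\le K-1$ and*

$$\mathrm P(\hat\imath\text{ is a peak})\le4K^{-1/s}.$$

**Proof:** All weights lie in $[1,K]$, so $\hat\imath\le K-1$. Put $\beta=K^{1/s}$. We may assume $\beta\ge4$.

Let $i\ge0$ be a peak with witnesses $a$ and $b$, and let $i'$ be the first index after $i$ with $D_{i'}<D_i$. Then $k_i\le i-a-1$ and $i'\le b$. Hence $k_i+i'-i\le\min\{s,i'\}$. Moreover, $D_{i'}<D_l$ for all $i-k_i\le l<i'$. It follows that $k_{i'}\ge k_i+i'-i$, that is,

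$$w_i\le\beta^{-(i'-i)}w_{i'}. \tag{3}$$

Let $i^*$ be the first index at which the cumulative weight reaches $K$. Then $\hat\imath\le i^*$ and $\mathrm P(\hat\imath=i)\le w_i/K$. We apply (3) to three groups of peaks.

- Peaks with $i'<i^*$ have total weight at most $\sum_{0\le l<i^*}w_l\sum_{j\ge1}\beta^{-j}\le K/(\beta-1)$.
- Peaks with $i<i^*\le i'$ satisfy $w_i\le\beta^{-(i^*-i)}K$, so their total weight is at most $K/(\beta-1)$.
- If $i^*$ is a peak, its weight is at most $K/\beta$.

The probability of a peak is thus at most $3/(\beta-1)\le4/\beta$. ■

The *patient learner* (Figure 1) divides time into *segments* of length $L$, a multiple of $\tau$. The last segment may be shorter. In segment $0$, it follows a uniformly random expert $e_0$. Later experts are chosen by the shrinking dartboard rule of Geulen, Vöcking, and Winkler (2010), and each switch is timed by Lemma 1.

> **Inputs:** a segment length $L$, a rate $\eta$, and the previous expert $e_{m-1}$
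>
> **Algorithm:**
> 1. With probability $\exp\big[-\eta\sum_{t=(m-1)L+1}^{mL}(1-r_t(e_{m-1}))\big]$, set $e_m=e_{m-1}$. Otherwise, draw $e_m$ from $p_m(n)\propto\exp\big[\eta\sum_{t\le mL}r_t(n)\big]$.
> 2. Run the rule of Lemma 1 with $K=\lceil L/(2\tau)\rceil$ and $D_i=\sum_{t\le mL+ih}(c_t(e_{m-1})-c_t(e_m))$.
> 3. Follow $e_{m-1}$ through time $mL+\hat\imath h$, and $e_m$ for the rest of the segment.
>
> **Outputs:** the actions at times $mL+1,\dots,(m+1)L$, and the expert $e_m$

Figure 1: Segment $m\ge1$ of the patient learner. Costs outside the horizon are taken to be zero.

**Proposition 1.** *The regret of the patient learner is at most*

$$\frac{\log N}{\eta}+\frac{3\eta TL}{8}.$$

*Put $\nu=8\eta T(\tau/L)^{1/s}$. On feasible instances with constraints (1), for every integer $k\ge1$,*

$$\mathrm E[V]\le s\nu,\qquad \mathrm P\big(V>s(k-1)\big)\le\nu^k/k!.$$

*On feasible instances with general constraints, $\mathrm E[V]\le s\eta T$.*

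**Proof:** Let $a(n)$ be the probability of keeping expert $n$ in step 1. Since $p_{m-1}(n)a(n)$ is proportional to $p_m(n)$, induction shows that $e_m$ has law $p_m$. Since $a(n)\ge1-\eta L$, a segment has a switch with conditional probability at most $\eta L$, whatever the past. There are at most $T/L$ segments with $m\ge1$, so the expected number of switches is at most $\eta T$.

On rounds with rewards in $[0,L_m]$, exponential weights has regret at most $\log N/\eta+\eta\sum_mL_m^2/8$ (Cesa-Bianchi & Lugosi 2006, proof of Theorem 2.2). Following $e_m$ throughout segment $m$ would thus give regret at most $\log N/\eta+\eta TL/8$. Each switch is delayed by at most $(K-1)h\le L/4$ steps. The delays add at most $\eta TL/4$, which proves the regret bound.

We also have $(K-1)h\le L-\tau$. So every window that straddles the switch of segment $m$ ends in segment $m$, and no window straddles two switches. Each switch affects at most $s$ windows, which proves the claim for general constraints.

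Under (1), we have $V\le sF$, where $F$ counts the switches made at peaks. By Lemma 1, a segment contributes to $F$ with conditional probability at most $4\eta LK^{-1/s}\le8\eta L(\tau/L)^{1/s}$. Hence $\mathrm E[F]\le\nu$. A union bound over sets of $k$ segments gives $\mathrm P(F\ge k)\le\nu^k/k!$. ■

Set $\eta=\sqrt{2\log N/(TL)}$, and take the smallest $L$ for which $\nu\le\delta\le1$. With probability at least $1-\delta$, no constraint is violated, and the regret is

$$O\Big((T\log N)^{\frac{s+1}{s+2}}\ \tau^{\frac1{s+2}}\ \delta^{-\frac s{s+2}}\Big).$$

The violation bound of Kveton *et al.* holds surely, and ours can be made to do so. Stop switching once $k=\lceil2e\nu+\log_2T\rceil$ segments have contained a violation. Then $V\le sk$ always. The stop occurs with probability at most $(e\nu/k)^k\le1/T$, so the regret grows by at most one.

### Clustering the switches

Segments of length at least $\tau$ do not give regret below the order $\sqrt{\tau T\log N}$. Smaller regret needs more switches, but these need not touch many more windows. Our second learner follows short trends in the rewards, and spends the profit on lowering its learning rate.

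Three known ideas are involved. Gains from trends were exploited by Even-Dar *et al.* (2008). Our potential is modeled on pathwise proofs of Doob's inequality (Acciaio *et al.* 2013). Halving the rate when a budget is exhausted is in the style of van Erven *et al.* (2011).

Let $\psi(u)=\min\{u^2,1\}/8$, and let $\psi'(u)=(u/4)\mathbf 1_{[u<1]}$ for $u\ge0$. The *momentum learner* divides time into *frames* of $\tau$ steps and processes each as in Figure 2. Frames are grouped into phases $j=0,1,\dots$. Phase $j$ uses the rate $\gamma=2^{-j}\eta$, and starts with the uniform distribution and a fresh uniformly random expert. It ends once the scores of its frames sum to at least $32\log N$.

> **Inputs:** a rate $\gamma$, a distribution $p$ over experts, and an expert $\hat n$ with law $p$
>
> **Algorithm:** Set $G_0=0$ and draw $U$ uniformly from $(0,1]$. For $t\ge0$, write
> $$y_t=G_t-\min_{0\le u\le t}G_u,\qquad z_t=\max_{0\le u\le t}G_u-G_t,\qquad b_t=e^{G_t}+\psi'(y_t)-\psi'(z_t).$$
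> 1. For $t=1,\dots,\tau$, set $q_t\propto p\,b_{t-1}$, follow the expert $\mathrm{select}(t)$, and set $G_t=G_{t-1}+\gamma(r_t-\langle q_t,r_t\rangle)$.
> 2. Set $q_{\tau+1}\propto p\,e^{G_\tau}$ and $M=\min\{1,y_\tau+z_\tau\}$.
>
> To compute $\mathrm{select}(t)$, put $m_t=\min_{1\le u\le t}q_u$. If $Up(\hat n)\le m_t(\hat n)$, return $\hat n$. Otherwise, draw a fresh expert with probabilities proportional to $q_t-m_t$.
>
> **Outputs:** the next distribution $q_{\tau+1}$, the next expert $\mathrm{select}(\tau+1)$, and the score $v=\langle p,M^2\rangle$

Figure 2: One frame of the momentum learner. Steps are numbered within the frame. Operations on vectors indexed by experts are coordinatewise.

**Proposition 2.** *Let $T\ge2\tau\log N$, $R\ge\sqrt{8T\log N}$, and $\eta=2\log N/R$. Put $J=1+\max\{0,\log_2(1/x)\}$. Then the momentum learner has regret at most $R$. On feasible instances, even with general constraints,*

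$$\mathrm E[V]\le11(2s+1)\sqrt{JT\log N/\tau}.$$

**Proof:** The assumptions give $2\eta^2T\le\log N$ and $\eta^2\tau\le1/4$. The weights $b_t$ are positive, because $z_t(n)<1$ implies $G_t(n)>-1$, and $1/e>1/4$. The distributions $q_t$, the scores, and the phases do not depend on the random draws. The expert $\mathrm{select}(t)$ has law $m_t+(q_t-m_t)=q_t$.

*Regret.* Fix a frame and put $\Delta_t=G_t-G_{t-1}$, so that $|\Delta_t|\le\gamma\le1$. We have $y_t=[y_{t-1}+\Delta_t]^+$ and $z_t=[z_{t-1}-\Delta_t]^+$. For $u\ge0$ and $|\Delta|\le1$,

$$\psi([u+\Delta]^+)\le\psi(u)+\psi'(u)\Delta+\Delta^2/8,\qquad e^\Delta\le1+\Delta+\Delta^2.$$

Hence the potential $\Phi_t=\langle p,\,e^{G_t}+\psi(y_t)+\psi(z_t)\rangle$ satisfies

$$\Phi_t\le\Phi_{t-1}+\langle p,b_{t-1}\Delta_t\rangle+\gamma^2(\Phi_{t-1}+1/4).$$

The middle term vanishes by the choice of $q_t$. Since $\Phi_0=1$ and $\gamma^2\tau\le1/4$, induction gives $\Phi_t\le1+2\gamma^2t$. Also, $\psi(y_\tau)+\psi(z_\tau)\ge M^2/16$. Therefore,

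$$\log\langle p,e^{G_\tau}\rangle\le2\gamma^2\tau-v/16.$$

The left side is the logarithm of the normalizer in step 2, and $G_\tau(n)/\gamma$ is the regret to expert $n$ in the frame. Within a phase, the probability of expert $n$ starts at $1/N$ and never exceeds one. So the regret to $n$ in phase $j$, of length $T_j$, is at most

$$\frac{2^j}{\eta}\Big(\log N-\frac1{16}\sum v\Big)+2\eta T_j,$$

where the sum runs over the frames of the phase.

Let $j^*$ be the last phase. The bracket is at most $-\log N$ for $j<j^*$, and at most $\log N$ for $j=j^*$. Since $2^{j^*}-\sum_{j<j^*}2^j=1$, the total regret is at most $\log N/\eta+2\eta T\le R$.

*Number of phases.* Every score satisfies $v\le\gamma^2\tau^2$. So phase $j$ can reach its threshold only if $4^{-j}\eta^2\tau T\ge32\log N$, that is, $4^j\le1/(8x^2)$. Hence $j^*+1\le J$. Since $v\le1$, all scores together sum to at most $34J\log N$.

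*Violations.* Within a frame, both $b_t$ and $e^{G_t}$ are at least $1-\frac54M$. For a coordinate with $M=1$, this follows from positivity. For the others, it follows from $G_t\ge-M$ and $\psi'(z_t)\le M/4$. The averages of both vectors under $p$ are at most $\Phi_t+\langle p,M\rangle/4\le1+\omega$, where $\omega=2\gamma^2\tau+\langle p,M\rangle/4$. Thus $m_{\tau+1}\ge p(1-\frac54M)/(1+\omega)$, and

$$\mathrm P\big(Up(\hat n)>m_{\tau+1}(\hat n)\big)=1-\sum_nm_{\tau+1}(n)\le\omega+\tfrac54\langle p,M\rangle\le2\gamma^2\tau+\tfrac32\sqrt v.$$

Call a frame *active* if this event occurs or a new phase follows it. Let $N_{\rm act}$ be the number of active frames. The Cauchy–Schwarz inequality over the $T/\tau$ frames gives

$$\mathrm E[N_{\rm act}]\le\log N+\tfrac32\sqrt{34JT\log N/\tau}+j^*\le11\sqrt{JT\log N/\tau}. \tag{4}$$

The last step uses $\log N\le T/\tau$ and $j^*\le\min\{J,T/\tau\}\le\sqrt{JT/\tau}$.

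On a window that meets no active frame, the learner follows a single expert. At most $2s+1$ windows meet a given frame, so $V\le(2s+1)N_{\rm act}$. ■

At $R=\sqrt{8T\log N}$, the bound is $O(s\sqrt{T\log N\log\tau/\tau})$. Counting switches gives only $O(s\sqrt{T\log N})$.

### Imperfect expert policies

Both learners tolerate the imperfect experts of Kveton *et al.* without modification.

**Proposition 3.** *Suppose that each expert violates at most $\varepsilon$ of the constraints (1) that end in any one segment of length $L$. Then the regret bounds of Propositions 1 and 2 still hold. The patient learner satisfies*

$$\mathrm E[V]\le\varepsilon\lceil T/L\rceil+\eta T\big(\varepsilon+8s(\tau/L)^{1/s}\big).$$

*Under the parameter assumptions of Proposition 2, the momentum learner satisfies*

$$\mathrm E[V]\le\varepsilon\lceil T/L\rceil+11(\varepsilon+2s+1)\sqrt{JT\log N/\tau}.$$

**Proof:** The bounds on regret, switches, peaks, and active frames did not use feasibility.

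For the patient learner, a window that ends in segment $m$ involves only $e_{m-1}$ and $e_m$. Together they violate at most $\varepsilon$ such windows if they coincide, and at most $2\varepsilon$ otherwise. Any other violation requires a switch at a peak.

For the momentum learner, the inactive frames form at most $N_{\rm act}+1$ disjoint intervals, each with a single expert. At most $\lceil T/L\rceil+N_{\rm act}$ pairs of an interval and a segment intersect. Each pair accounts for at most $\varepsilon$ violated windows inside that interval. At most $(2s+1)N_{\rm act}$ windows remain, and (4) applies. ■

The inherited term cannot be avoided, since all actions may have the same costs. For the patient learner with $\eta=\sqrt{2\log N/(TL)}$, the other terms grow at most as the square root of the number of segments.

## Lower bounds

### A hard instance with two actions

In our instance, action $\mathsf A$ earns a reward now, and action $\mathsf B$ earns a reward with the same mean $L$ steps later. A learner can collect both only by moving from $\mathsf A$ to $\mathsf B$ in between, and the costs make this move risky. They use a random form of the bisection adversary for threshold functions (Littlestone 1988).

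**Lemma 2.** *Let $L$ and $H\ge4L$ be multiples of $\tau$. There is a random sequence of rewards and costs for two actions on $H$ steps with the following properties.*

1. *If copies are concatenated and padded with zero costs, every policy that is constant on each copy satisfies all constraints (1).*
2. *The total rewards $X_{\mathsf A}$ and $X_{\mathsf B}$ of the two actions have the same mean $\mu$, and $\mathrm E[\max\{X_{\mathsf A},X_{\mathsf B}\}]\ge\mu+\sqrt{LH}/100$.*
3. *Every learner has expected reward at most $\mu+\lambda\mathrm E[V]$. Here $V$ counts the violated windows inside the sequence, and $\lambda=100L(L/\tau)^{1/s}/s$.*

*For suitable general constraints, the same holds with $\lambda=L/s$.*

**Proof:** Put

$$K=L/h\ge s+1,\qquad m=\lfloor H/L\rfloor-2\ge\frac H{4L},\qquad\kappa=\frac{K^{-1/s}}{16},\qquad\phi=\kappa s.$$

There are at least $(m+2)K$ blocks. The construction uses three independent sources of randomness: signs, marks, and bits.

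*Signs.* We define a stationary sequence $\sigma_i\in\{\mathsf A,\mathsf B\}$ for $i\ge1-s$. Let $\rho_i$ be the number of $\mathsf A$'s among $\sigma_{i-s+1},\dots,\sigma_i$, and let

$$\mathrm P(\sigma_{i+1}=\mathsf B\mid\sigma_{\le i})=\pi_i:=\frac{\phi}{\phi+\rho_i+1}.$$

To obtain a stationary law, give each word of length $s+1$ with $j$ letters $\mathsf B$ a probability proportional to $\phi^j(s+1-j)!$. This law has the stated conditional probabilities. It is exchangeable, so its first $s$ and last $s$ letters have the same law. We start the sequence from it.

The number of $\mathsf B$'s in $s+1$ consecutive signs is then a Poisson variable $Y$ of mean $\phi$, conditioned on $Y\le s+1$. The conditioning makes it stochastically smaller. Hence $\mathrm P(\sigma_i=\mathsf B)\le\kappa\le1/16$. Using $\kappa^{-\kappa}\le e^{1/e}$, we also get

$$\mathrm P(\rho_i<\phi)\le\mathrm P(Y>s-\phi)\le\kappa^{s-\phi}\,\mathrm E[\kappa^{-Y}]\le(e\kappa^{1-\kappa})^s\le(4\kappa)^s\le\frac1{4K}.$$

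Let $S_i$ indicate that $\sigma_i=\mathsf A$ and that $\rho_i,\dots,\rho_{i+K-1}$ are all at least $\phi$. A union bound gives $\mathrm E[S_i]\ge1/2$.

*Marks.* Mark each time step independently with probability $1/h$. Let $I_i$ indicate that block $i$ contains a mark, and put $\iota=\mathrm E[I_i]\ge1/2$. The *audit* of block $i$ is its first marked step, or its last step if there is no mark. Let $u_i\in\{1,\dots,h\}$ be the position of the audit. For $1\le k\le h$,

$$\mathrm P(u_i\ge k)=h\,\mathrm P(u_i=k,\ I_i=1). \tag{5}$$

In particular, $\mathrm E[u_i]=h\iota$.

*Costs.* In the last block, all costs are zero. In every other block $i$, both actions cost $c_0$ except at the audit, where action $a$ costs

$$c_0+o_i+\delta2^{-i}\mathbf 1_{[a=\sigma_i]}.$$

We set $o_i=0$ for $i\le s$. For $i>s$, we choose $o_i$ so that, on the window ending with block $i$, the more expensive constant action has average cost exactly $c_0$.

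Each $o_i$ is $\delta$ times a function of $\sigma_1,\dots,\sigma_i$. For small enough $\delta>0$, all these costs therefore lie within $\min\{c_0,1-c_0\}/\tau$ of $c_0$. A window that contains a zero-cost block then has total cost at most $(\tau-1)(c_0+c_0/\tau)\le\tau c_0$ under any policy. Every other window lies within one copy, where both constant actions satisfy it. This proves property 1.

*Rewards.* Draw fair bits $\zeta_1,\dots,\zeta_m\in\{0,1\}$. For $1\le i\le mK$, put

$$\alpha_i=\tfrac\iota2\,\mathrm P(S_i=1\mid\sigma_{<i}),\qquad\beta_i=\zeta_{\lceil i/K\rceil}I_iS_i.$$

For other $i$, put $\alpha_i=\beta_i=0$. On each of the first $u_i$ steps of block $i$, action $\mathsf A$ earns $\alpha_i$ and action $\mathsf B$ earns $\beta_{i-K}$. All other rewards are zero.

*The reward of a learner.* Let $\chi_i$ indicate that the learner plays $\mathsf A$ at the audit of block $i$. Let $\mathcal F_i$ be generated by the learner's randomness, the signs $\sigma_{<i}$, the marks of earlier blocks, and the bits $\zeta_j$ with $jK<i$. Let $\mathcal F_i^+$ also include the marks of block $i$.

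The field $\mathcal F_i$ determines all observations from earlier blocks, as well as $\alpha_i$ and $\beta_{i-K}$. Up to and including the audit, the learner thus follows an $\mathcal F_i$-measurable list of actions. By (5), its expected reward in block $i$ is

$$h\,\mathrm E\big[I_i(\chi_i\alpha_i+(1-\chi_i)\beta_{i-K})\big].$$

For $i\le mK$, put $Z_i=\beta_iI_{i+K}$. Then $\chi_i$ is $\mathcal F_i^+$-measurable, and independence gives $\mathrm E[Z_i\mid\mathcal F_i^+]=I_i\alpha_i$. So the total expected reward equals

$$h\sum_{i=1}^{mK}\mathrm E\big[Z_i(1+\chi_i-\chi_{i+K})\big].$$

In particular, both constant actions have mean $\mu=h\sum_i\mathrm E[Z_i]$. Since $0\le Z_i\le S_i$, the expected reward of any learner is at most $\mu+h\,\mathrm E[Q]$, where

$$Q=\#\{i\le mK:\ S_i=1,\ \chi_i=1,\ \chi_{i+K}=0\}.$$

*The violations of a learner.* For $1\le b<(m+1)K$, let $\ell_b$ count the blocks $w\ge1$ such that

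$$b-s<w\le b,\qquad\sigma_w=\mathsf A,\qquad\chi_w=\dots=\chi_b=1,\qquad\chi_{b+1}=0.$$

Fix such a $w$. The window of blocks $w,\dots,w+s$ contains block $b+1$ and ends before the last block. Since $\sigma_w=\mathsf A$ and $2^{-w}$ exceeds the sum of the later powers in the window, the constant action $\mathsf A$ meets the budget exactly. If $\sigma_{b+1}=\mathsf B$, the cost of the learner exceeds that of $\mathsf A$ by at least

$$\delta\Big(2^{-b-1}-\sum_{i=b+2}^{w+s}2^{-i}\Big)>0,$$

so the window is violated. Each $w$ is counted for at most one $b$, and $\ell_b$ is $\mathcal F_{b+1}^+$-measurable. Therefore,

$$\mathrm E[V]\ge\mathrm E\Big[\sum_b\pi_b\ell_b\Big].$$

Charge each $i$ counted by $Q$ to the last index $b$ of the run of ones in $\chi$ that contains $i$. Then $i\le b<i+K$. So $\rho_b\ge\phi$, and $b$ receives at most $K$ charges. There are two cases.

- If the run has length at least $s$, then $\ell_b=\rho_b\ge\max\{1,\phi\}$. Hence $\pi_b\ell_b\ge\phi/3$.
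- If the run is shorter, every $i$ charged to $b$ is counted by $\ell_b$. Also, $\pi_b\ge\phi/(3s)\ge\phi/(3K)$.

In both cases, $b$ receives at most $(3K/\phi)\pi_b\ell_b$ charges. Thus $h\,\mathrm E[Q]\le(48LK^{1/s}/s)\,\mathrm E[V]$. Since $K=(s+1)L/\tau$ and $(s+1)^{1/s}\le2$, property 3 follows.

*The better action.* Write $X_{\mathsf B}=\sum_j\zeta_jW_j$, where $W_j=\sum_{i=(j-1)K+1}^{jK}I_iS_iu_{i+K}$. Then $\mathrm E[W_j]\ge Kh\iota^2/2\ge L/8$. The signs $\epsilon_j=2\zeta_j-1$ are independent of $(X_{\mathsf A},W_1,\dots,W_m)$. Hence

$$\mathrm E|X_{\mathsf B}-X_{\mathsf A}|\ge\frac12\mathrm E\Big|\sum_j\epsilon_jW_j\Big|\ge\frac12\mathrm E\Big|\sum_j\epsilon_j\mathrm E[W_j]\Big|\ge\frac L{16}\sqrt{\frac m2}.$$

The first step uses the symmetry of the $\epsilon_j$, and the second is Jensen's inequality. The third is Khintchine's inequality $\mathrm E|\sum_j\epsilon_ja_j|\ge(\sum_ja_j^2/2)^{1/2}$ (Szarek 1976). The expected maximum equals $\mu+\frac12\mathrm E|X_{\mathsf B}-X_{\mathsf A}|$, and $m\ge H/(4L)$. This proves property 2.

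*General constraints.* Keep the reward construction, with $\sigma_i=\mathsf A$ and $S_i=1$ for all $i$. Let $\mathsf A$ always cost one and $\mathsf B$ always cost zero. On windows inside a copy, let $g_t$ be the largest incurred cost minus the smallest. On other windows, let $g_t=0$. Every window counted by $\ell_b$ is now violated, and $b$ receives at most $(K/s)\ell_b$ charges. This gives $\lambda=L/s$. ■

### Many experts and many scales

We obtain the dependence on $N$ by the standard device of indexing experts with binary strings (see, e.g., Ben-David, Pál, & Shalev-Shwartz 2009). We obtain the logarithm in (2) by repeating the instance at growing reward scales.

**Proposition 4.** *Let $d=\lfloor\log_2N\rfloor$, let $J\ge1$ be an integer, and let $L$ be a multiple of $\tau$. If $T\ge8JdL$ and $R\le2^{-J}\sqrt{LTd/J}/150$, then*

$$V^*(R)\ge\frac s{60000}\sqrt{\frac{JTd}L}\Big(\frac\tau L\Big)^{1/s}.$$

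*For general constraints, the last factor can be dropped.*

**Proof:** Let $H=\tau\lfloor T/(\tau Jd)\rfloor$, so that $H\ge T/(2Jd)\ge4L$. Concatenate $J$ stages, each consisting of $d$ independent copies of the sequence in Lemma 2, and pad with zeros. Multiply the rewards of stage $j$ by $2^{j-J}$.

For every string in $\{\mathsf A,\mathsf B\}^d$, one expert plays its $k$-th letter on the $k$-th copy of each stage. Any remaining experts are duplicates. By property 1, the instance is feasible.

Fix a learner with regret at most $R$, and let $v_j$ be its expected number of violations inside stage $j$. Put $a=\sqrt{LTd/J}/150\le d\sqrt{LH}/100$.

Now set all rewards after stage $j$ to zero. This does not affect the learner through stage $j$. The best expert of stage $j$ earns at least $2^{j-J}(d\mu+a)$ there in expectation. Its identity is independent of the earlier stages, so it earns $2^{i-J}d\mu$ in expectation in each stage $i<j$. Applying property 3 to each copy, conditionally on the preceding copies, gives

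$$R\ge2^{j-J}a-\lambda\sum_{i\le j}2^{i-J}v_i.$$

Since $R\le2^{-J}a\le2^{j-J}a/2$, we have $\sum_{i\le j}2^{i-j}v_i\ge a/(2\lambda)$ for every $j=1,\dots,J$. Summing over $j$ yields $\sum_iv_i\ge Ja/(4\lambda)$. Some realization of the instance forces at least this many expected violations. Substituting $\lambda$ completes the proof. ■

### The optimal tradeoff

The upper and lower bounds now meet.

**Theorem 1.** *There is a universal constant $C$ such that (2) holds whenever*

$$T\ge C\tau\log N\qquad\text{and}\qquad\sqrt{8T\log N}\le R\le T/C.$$

*In the worst case over general constraints, (2) holds with $x^{-1-2/s}$ replaced by $x^{-1}$.*

**Proof:** There are at most $T/h\le2sT/\tau$ constraints. For $x<2$, the rest of the upper bound is Proposition 2. For $x\ge2$, apply Proposition 1 with $L=\tau\lfloor x^2/2\rfloor$ and $\eta=\sqrt{2\log N/(TL)}$. The regret is at most $\sqrt{2TL\log N}\le R$. Since $L/\tau\ge x^2/4$, the violation bounds have the required order for both kinds of constraints.

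For the lower bound, note that $\frac12\log N\le d\le2\log N$. If $x\ge1/1200$, use Proposition 4 with $J=1$ and $L=\tau\lceil(600x)^2\rceil$. Its condition on $R$ holds because $\sqrt{LTd}/300\ge2x\sqrt{\tau Td}\ge R$. Its condition on $T$ holds for large $C$, because

$$8dL\le16\tau\log N+16\cdot600^2R^2/T\le T.$$

Here $L/\tau\asymp\max\{1,x\}^2$, and this ratio enters with an exponent of absolute value at most $3/2$. So the bound matches (2) with a universal constant.

If $x<1/1200$, use $L=\tau$ and

$$J=\min\Big\{\Big\lfloor\log_4\frac1{300x}\Big\rfloor,\ \Big\lfloor\frac T{8d\tau}\Big\rfloor\Big\}\ge1.$$

Both conditions hold, since $2^{-J}/\sqrt J\ge4^{-J}\ge300x$. Moreover, $J\asymp\min\{\log(e/x),\,T/(\tau\log N)\}$. Proposition 4 then gives (2). ■

The range of $R$ is complete up to constants. Regret of order $\sqrt{T\log N}$ is necessary even without constraints, and regret $T$ is trivial.

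The theorem also separates the two kinds of constraints. Fix $s$, $\tau$, and $N$. Under average-cost constraints, a bounded expected number of violations costs regret $\Theta(T^{(s+1)/(s+2)})$. Under general constraints, it costs linear regret, even though the functions $g_t$ in Lemma 2 are convex.

## Conclusions

We determined how many overlapping constraints a learner must violate to compete with the best of $N$ feasible experts. The answer is smaller than the number of switches suggests. For average costs, switches can be timed so that most are harmless. For arbitrary constraints, the extra switches needed for optimal regret can be clustered in few windows.

Several questions remain. The lower bound for average costs uses exponentially small cost differences, so better rates may be possible for coarsely quantized costs. Our matching bounds concern regularly spaced windows whose spacing divides their length. For other placements of windows of length $\tau$, the upper bounds still apply with $h=1$ and $s=\tau-1$, but they need not be tight. Finally, our learners rely on full information and an oblivious adversary, and we do not know the tradeoff under bandit feedback.
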